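# On the Accuracy Gained by Constraint Sampling in Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate linear program (ALP) of a Markov decision process has $K$ variables and too many constraints to list, so one solves a reduced linear program (RLP) that keeps $m$ sampled constraints. Existing guarantees bound the accuracy lost in this way, and they need $m$ of order $1/\epsilon$ for a loss of $\epsilon$. We ask whether anything is lost at all. We show that, for most state-relevance weights near any given ones, the comparison goes the other way. The error of the RLP is the error of the ALP *minus* nearly the whole increase in objective value, up to a relative remainder $\epsilon$ that costs only a factor $\ln(1/\epsilon)$ in $m$. Our sample size is optimal up to a constant factor over a wide range of parameters. In a queueing network, the error of the ALP stays bounded away from zero while that of a polynomial-size RLP tends to zero.

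*Key words:* Markov decision processes; approximate linear programming; constraint sampling; smoothed analysis

## 1. Introduction

The linear programming approach to approximate dynamic programming (Schweitzer and Seidmann 1985; de Farias and Van Roy 2003) leads to a program with one constraint per state-action pair. De Farias and Van Roy (2004) proposed keeping a random sample of these constraints. They bounded the sample size needed for the solution to be nearly as accurate as that of the full program. This way of posing the problem presumes that the full program is the more accurate of the two. We show that the presumption is typically false. This section sets up the comparison, states the results, and relates them to earlier work.

### 1.1. The approximate linear program

Consider a Markov decision process (MDP) with finite state space $\mathcal S$, action sets $\mathcal A_x$ of size at most $A$, costs $g_a(x)\ge0$, transition probabilities $P_a(x,y)$, and discount factor $\alpha\in(0,1)$. Fix an optimal policy $u^*$, with transition matrix $P_*$ and cost vector $g_*$. The optimal cost-to-go function is $J^*=(I-\alpha P_*)^{-1}g_*$.

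Let $\Phi$ be a matrix whose $K$ linearly independent columns are basis functions, and let $\phi(x)\in\mathbb R^K$ be its $x$th row. For a state-action pair $i=(x,a)$, put
$$\gamma_i=\phi(x)-\alpha\sum_yP_a(x,y)\phi(y),\qquad H_i=\{r:\gamma_i^Tr\le g_a(x)\}.$$
Given positive state-relevance weights $w$, the ALP maximizes $w^T\Phi r$ over $\mathcal P=\bigcap_iH_i$. Note that $0\in\mathcal P$. For every $r$,
$$\Phi r-J^*=(I-\alpha P_*)^{-1}\big[(I-\alpha P_*)\Phi r-g_*\big].\tag{1}$$
Since $(I-\alpha P_*)^{-1}\ge0$, we have $\Phi r\le J^*$ on $\mathcal P$. Hence the ALP has an optimal solution $\tilde r$, and its error is
$$e(w)=\|J^*-\Phi\tilde r\|_{1,w}=\min_{r\in\mathcal P}w^T(J^*-\Phi r).$$
Here $\|J\|_{1,w}=\sum_xw(x)|J(x)|$. We also write $\|J\|_{\infty,1/V}=\max_x|J(x)|/V(x)$.

### 1.2. Gain and overshoot

Draw $m$ state-action pairs independently from a distribution $\psi$, and let $\mathcal Q\supseteq\mathcal P$ be the intersection of the corresponding sets $H_i$. The RLP maximizes $w^T\Phi r$ over $\mathcal Q$. We impose no bounding set.

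Both programs depend on $w$ only through the objective vector $b=\Phi^Tw$. Write $h_{\mathcal P}(b)=\sup_{r\in\mathcal P}b^Tr$, and define the *gain* from dropping constraints by
$$G(b)=h_{\mathcal Q}(b)-h_{\mathcal P}(b)\ge0.$$
If $\hat r$ solves the RLP, the identity $|t|=-t+2t^+$ gives
$$\|J^*-\Phi\hat r\|_{1,w}=e(w)-G(b)+2w^T(\Phi\hat r-J^*)^+.\tag{2}$$
Dropping constraints thus has two effects. It raises an underestimate of $J^*$, which helps. It also lets the approximation overshoot $J^*$, which hurts.

De Farias and Van Roy (2004) start from a version of (2), discard the gain, and bound the overshoot. Both terms vanish once all constraints are imposed. Our question is which of them is larger before then.

### 1.3. Typical weights

For specially chosen weights the overshoot can be larger (Proposition 6.1). To discuss typical weights, fix a positive probability vector $c$ and a scalar $\sigma\in(0,1/2]$. Let
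$$\mathcal W_\sigma=\{w:|w(x)-c(x)|\le\sigma c(x)\ \text{for all }x\}.$$
Give $\mathbb R^K$ the norm $\|r\|=\|\Phi r\|_{1,c}$. The unit ball of the dual norm $\|\cdot\|_*$ is
$$\mathcal Z=\Big\{\sum_xt_xc(x)\phi(x):|t_x|\le1\Big\}.$$
The objective vectors produced by $\mathcal W_\sigma$ therefore form the convex body
$$\mathcal B_\sigma=\Phi^Tc+\sigma\mathcal Z.$$
We say that $w$ *represents* $b$ if $w\in\mathcal W_\sigma$ and $\Phi^Tw=b$. "Most weights" will refer to volume in $\mathcal B_\sigma$. The RLP is always compared with the ALP that has the same weights, and both errors are measured with those weights.

### 1.4. Results of the analysis

The sampling distribution enters through a constant $\kappa$, defined in §3. It plays the part of the factor $A\theta/(1-\alpha)$ of de Farias and Van Roy (2004), and it is finite for every $\psi$ with full support. For every MDP and basis, one of their idealized distributions admits $\kappa=2AK(K+1)$.

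(i) *The RLP is typically the more accurate program.* Let $\epsilon,\delta,\eta\in(0,1)$, and let $b$ be uniform on $\mathcal B_\sigma$. A sample size
$$m=O\left(\kappa K\ln(2\kappa)+\frac{\kappa K\,(K+\ln(1/\delta))}{\eta\sigma\delta}\ln\frac2\epsilon\right)$$
ensures, with probability at least $1-\delta$, that
$$e(w)-G(b)\ \le\ \|J^*-\Phi\hat r\|_{1,w}\ \le\ (1+\epsilon)e(w)-(1-\eta)G(b).\tag{3}$$
Nearly all of the gain in objective value is thus a gain in accuracy. The remainder $\epsilon$ decays exponentially in $m$.

(ii) *The exceptions do not outweigh the rule.* With a smoother distribution on $\mathcal B_\sigma$ and a randomized sample size, (3) holds in expectation, conditionally on an event of high probability. The number of constraints is then linear in $K$, for a given value of an explicit version of $\kappa$, and polylogarithmic in $1/\epsilon$.

(iii) *The bound in (i) is sharp.* Over a wide range of parameters, its dependence on $\kappa$, $K$, $\sigma$, $\delta$, and $\epsilon$ is optimal up to an absolute constant. For worst-case weights, order $1/\epsilon$ samples are necessary.

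The main tool is an inequality for arbitrary linear programs. Under a random objective, the solution of a relaxation is seldom far from the original feasible set unless it gains a comparable amount in objective value. No condition number appears in this inequality.

### 1.5. Literature review

Most earlier work treats the removal of constraints as a source of error. De Farias and Van Roy (2004) obtain an excess error of $\epsilon\|J^*\|_{1,c}$ from about $AK\theta/((1-\alpha)\epsilon)$ samples, up to logarithms, where $\theta$ depends on a bounding set. Lakshminarayanan et al. (2018) and Shariff and Szepesvári (2020) replace sampling by covering conditions on the feature vectors. Their bounds are multiples of a best uniform approximation error, and do not compare the actual errors of the two programs. Martinelli et al. (2026) study when sampled programs are bounded.

For general convex programs, Calafiore and Campi (2005) and Campi and Garatti (2008) bound the probability of constraint violation, which is of order $K/m$ in the worst case. Mohajerin Esfahani et al. (2015) and Wang and Jungers (2022) bound the gain $G$ from above, regarding it as an error. We need a bound from below.

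The idea that a relaxation of the ALP can improve on it is due to Petrik and Zilberstein (2009) and Desai et al. (2012). The latter paper is the closest to ours. It introduces a different program, which charges for the expected violation of all the constraints and so explicitly balances the two terms in (2). Estimating that charge to accuracy $\epsilon$ takes order $1/\epsilon^2$ samples in their analysis. We show that the unmodified RLP, which never sees the constraints it violates, already strikes a favorable balance. We know of no earlier general result of this kind, nor of a general sample bound for the RLP that is logarithmic in $1/\epsilon$ and independent of the number of states.

Several techniques are borrowed. Averaging over a neighborhood of an arbitrary instance is the smoothed analysis of Spielman and Teng (2004). Changes of variables in a random linear objective appear in Kalai and Vempala (2005) and Chaudhuri et al. (2011), and Friedlander et al. (2025) study shifted normal cones of linear programs. Noise adapted to a norm is used by Hardt and Talwar (2010). The block argument in §3 is that of Bousquet et al. (2020), and our use of an Auerbach basis follows Dasgupta et al. (2009).

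### 1.6. Organization of the paper

Section 2 proves the inequality for general linear programs. Sections 3 and 4 establish (i) and (ii). Section 5 applies the results to queueing networks, §6 gives the lower bounds, and §7 discusses limitations.

## 2. Distance to feasibility and gain in objective value

In this section, $\|\cdot\|$ is any norm on $\mathbb R^K$, $\mathcal Z$ is its dual unit ball, and $\mathcal B_s=b_0+s\mathcal Z$. The sets $\mathcal P\subseteq\mathcal Q$ are any nonempty polyhedra, $G=h_{\mathcal Q}-h_{\mathcal P}$, and
$$D(r)=\operatorname{dist}(r,\mathcal P)=\min_{p\in\mathcal P}\|r-p\|.$$

**Assumption 2.1.** *On $\mathcal B_\sigma$, the function $h_{\mathcal Q}$ is finite and $G\le\overline G$ for a constant $\overline G$.*

An objective with several maximizers is orthogonal to a face of positive dimension, and there are finitely many faces. So for almost every $b\in\mathcal B_\sigma$, the maximizer $\hat r(b)$ over $\mathcal Q$ is unique and is a vertex. Write $\hat D(b)=D(\hat r(b))$.

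For a single $b$, the distance $\hat D(b)$ may be large while $G(b)$ is nearly zero. A small change of objective then increases the gain considerably. The next lemma makes these changes for all objectives at once, without overlap.

**Lemma 2.1.** *For $0<\tau<\sigma$, there is a volume-preserving injection $S$, defined almost everywhere on $\mathcal B_{\sigma-\tau}$, such that*
$$\|S(b)-b\|_*\le\tau\qquad\text{and}\qquad G(S(b))\ge G(b)+\tau\hat D(b).$$

*Proof.* Minimum-norm duality (Luenberger 1969, §5.13) states that
$$D(r)=\max_{z\in\mathcal Z}\,\big(z^Tr-h_{\mathcal P}(z)\big).$$
Choose a maximizer $z_r$ for each vertex $r$ of $\mathcal Q$. Adding the inequality $z_r^Tr-h_{\mathcal P}(z_r)\ge z_{r'}^Tr-h_{\mathcal P}(z_{r'})$ to the one with $r$ and $r'$ exchanged gives
$$(z_r-z_{r'})^T(r-r')\ge0.$$

Define $S(b)=b+\tau z_{\hat r(b)}$. This is a translation on each of finitely many pieces. If $r=\hat r(b)$ and $r'=\hat r(b')$ differ, uniqueness of the maximizers gives $(b-b')^T(r-r')>0$. Then $(S(b)-S(b'))^T(r-r')>0$, so the translated pieces are disjoint. Thus $S$ is injective and preserves volume.

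Finally, with $r=\hat r(b)$, subadditivity of $h_{\mathcal P}$ gives
$$G(S(b))\ge(b+\tau z_r)^Tr-h_{\mathcal P}(b)-\tau h_{\mathcal P}(z_r)=G(b)+\tau D(r).\qquad\square$$

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(a) If $b$ is uniform on $\mathcal B_\sigma$, then for every $\underline G>0$,*
$$\mathbb E\left[\frac{\hat D(b)}{G(b)+\underline G}\right]\le\frac K\sigma\ln\left(1+\frac{\overline G}{\underline G}\right).$$

*(b) Let $R=\|b-b_0\|_*/\sigma$ and $n\ge1$. If $b$ has density proportional to $(1-R)^n$ on $\mathcal B_\sigma$, then*
$$\mathbb E[\hat D(b)]\le\frac n\sigma\,\mathbb E\left[\frac{G(b)}{1-R}\right].$$

*Proof.* (a) Let $f(t)=\ln(1+t/\underline G)$. By Lemma 2.1,
$$\int_{\mathcal B_{\sigma-\tau}}f(G+\tau\hat D)\le\int_{\mathcal B_\sigma}f(G).$$
Subtracting $\int_{\mathcal B_{\sigma-\tau}}f(G)$ from both sides, we obtain
$$\int_{\mathcal B_{\sigma-\tau}}\ln\left(1+\frac{\tau\hat D}{G+\underline G}\right)\le f(\overline G)\operatorname{vol}(\mathcal B_\sigma\setminus\mathcal B_{\sigma-\tau})\le f(\overline G)\frac{K\tau}\sigma\operatorname{vol}(\mathcal B_\sigma).$$
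Divide by $\tau$, let $\tau\downarrow0$, and apply Fatou's lemma.

(b) The map $S$ increases $R$ by at most $\tau/\sigma$. Hence
$$\int_{\mathcal B_\sigma}(G+\tau\hat D)\,[(1-R-\tau/\sigma)^+]^n\le\int_{\mathcal B_\sigma}G\,(1-R)^n.$$
Since $(1-R)^n-[(1-R-\tau/\sigma)^+]^n\le(n\tau/\sigma)(1-R)^{n-1}$, it follows that
$$\int_{\mathcal B_\sigma}\hat D\,[(1-R-\tau/\sigma)^+]^n\le\frac n\sigma\int_{\mathcal B_\sigma}G\,(1-R)^{n-1}.$$
Let $\tau\downarrow0$ and normalize. $\square$

## 3. Sample complexity of a better approximation

We return to the ALP and the norm $\|r\|=\|\Phi r\|_{1,c}$. Define the *overshoot* and the set of violated constraints by
$$\omega(r)=c^T(\Phi r-J^*)^+,\qquad F(r)=\{i:r\notin H_i\}.$$
Every $w\in\mathcal W_\sigma$ satisfies $c/2\le w\le3c/2$. Therefore $e(c)/2\le e(w)\le3e(c)/2$, and (2) yields
$$\omega(\hat r)\ \le\ \|J^*-\Phi\hat r\|_{1,w}-e(w)+G(b)\ \le\ 3\omega(\hat r).\tag{4}$$

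We call $\kappa\ge1$ an *overshoot constant* for $\psi$ if
$$\omega(r)\le\kappa\,\psi(F(r))\,D(r)\qquad\text{for all }r.\tag{5}$$
To obtain an explicit one, let $\mu^T=(1-\alpha)c^T(I-\alpha P_*)^{-1}$ and write $x^*$ for the pair $(x,u^*(x))$. When all $\psi(x^*)$ are positive, set
$$\bar\kappa=\max_x\frac{\mu(x)\,\|\gamma_{x^*}\|_*}{(1-\alpha)\,\psi(x^*)}.$$

The idealized distributions of de Farias and Van Roy (2004) are
$$\psi_V(x,a)=\frac{\mu(x)V(x)}{|\mathcal A_x|\,\mu^TV},$$
where the Lyapunov function $V$ is positive. With $\beta_V=\max_x\alpha(P_*V)(x)/V(x)$, the distribution $\psi_V$ has
$$\bar\kappa\le\frac{A(1+\beta_V)\,\mu^TV}{1-\alpha}\,\max_{\|r\|\le1}\|\Phi r\|_{\infty,1/V}.\tag{6}$$
In their notation, this is at most $2A\theta/(1-\alpha)$ whenever their bounding set contains a $\|\cdot\|$-ball of radius $c^TJ^*$.

**Lemma 3.1.** *(a) For every $r$,*
$$\omega(r)\le\bar\kappa\sum_i\psi(i)\operatorname{dist}(r,H_i),\tag{7}$$
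*and $\bar\kappa$ is an overshoot constant for $\psi$.*

*(b) For every MDP, $\Phi$, and $c$, there is a $V$ such that $2AK(K+1)$ is an overshoot constant for $\psi_V$.*

*Proof.* (a) By (1),
$$\omega(r)\le\sum_x\frac{\mu(x)}{1-\alpha}\big(\gamma_{x^*}^Tr-g_*(x)\big)^+\le\sum_x\frac{\mu(x)}{1-\alpha}\|\gamma_{x^*}\|_*\operatorname{dist}(r,H_{x^*}).$$
This gives (7). The distance to $H_i$ vanishes for $i\notin F(r)$ and never exceeds $D(r)$, so (5) follows. Also $\|r\|\le\sum_x\mu(x)|\gamma_{x^*}^Tr|/(1-\alpha)\le\bar\kappa\|r\|$, so $\bar\kappa\ge1$.

(b) By Auerbach's lemma, there is a basis $v_1,\dots,v_K$ of unit vectors whose coordinate functionals have norm one. Then $\|\phi(x)\|_*\le\sum_k|\phi(x)^Tv_k|$, and consequently
$$\sum_xc(x)\|\phi(x)\|_*\le K.$$

By (1), the vector $(\phi(x),J^*(x))\in\mathbb R^{K+1}$ is a nonnegative combination of the vectors $(\gamma_{y^*},g_*(y))$. By Carathéodory's theorem, a set $Y_x$ of at most $K+1$ states $y$ suffices. If $(\Phi r)(x)>J^*(x)$, then $y^*\in F(r)$ for some $y\in Y_x$.

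The measure
$$\nu(y)=\frac1{K(K+1)}\sum_{x:\,y\in Y_x}c(x)\|\phi(x)\|_*$$
has mass at most one. Choose a positive probability vector $\nu'\ge\nu/2$ and set $V=\nu'/\mu$. Then $\psi_V(y^*)\ge\nu(y)/(2A)$. Since $\Phi p\le J^*$ for $p\in\mathcal P$, we have $(\Phi r-J^*)(x)\le\|\phi(x)\|_*D(r)$. Summing over the states where $\Phi r>J^*$ gives
$$\omega(r)\le K(K+1)\,\nu(\{y:y^*\in F(r)\})\,D(r)\le2AK(K+1)\,\psi_V(F(r))\,D(r).\qquad\square$$

The next lemma takes the place of a bounding set.

**Lemma 3.2.** *Suppose that $\omega(r)\le D(r)/12$ for all $r\in\mathcal Q$. Then, for every $w\in\mathcal W_\sigma$, the RLP has an optimal solution, each such solution satisfies $D(\hat r)\le8e(w)$, and $G(\Phi^Tw)\le2e(w)\le3e(c)$.*

*Proof.* Let $\tilde r$ solve the ALP with weights $w$. Take any $r\in\mathcal Q$ such that $f=\Phi(r-\tilde r)$ has $w^Tf\ge0$. Then
$$D(r)\le\|r-\tilde r\|\le2\|f\|_{1,w}\le4w^Tf^+.$$
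Since $f^+\le(J^*-\Phi\tilde r)+(\Phi r-J^*)^+$, we get
$$w^Tf^+\le e(w)+\tfrac32\omega(r)\le e(w)+\tfrac12w^Tf^+.$$
Thus $w^Tf\le w^Tf^+\le2e(w)$ and $\|r-\tilde r\|\le8e(w)$. The points $r$ under consideration form a nonempty compact set, and all the claims follow. $\square$

We use one result of de Farias and Van Roy (2004, Theorem 2.1). There is an absolute constant $C_0$ such that, for $\beta,\delta\in(0,1)$,
$$m\ge\frac{C_0}\beta\left(K\ln\frac{12}\beta+\ln\frac2\delta\right)\quad\Longrightarrow\quad\Pr\Big\{\sup_{r\in\mathcal Q}\psi(F(r))\le\beta\Big\}\ge1-\delta.\tag{8}$$
Let $m_0(\delta)$ be the least such $m$ for $\beta=1/(12\kappa)$. Call a batch of constraints *adequate* if its feasible set satisfies the hypothesis of Lemma 3.2. By (5) and (8), a batch of size $m_0(\delta)$ is adequate with probability at least $1-\delta$. It remains adequate when constraints are added.

We can now compare the two programs.

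**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta,\eta\in(0,1)$, let $\kappa$ be an overshoot constant for $\psi$, and let*
$$m\ge C\kappa K\left(\ln(2\kappa)+\frac{K+\ln(1/\delta)}{\eta\sigma\delta}\ln\frac7\epsilon\right).\tag{9}$$
*Let $b$ be uniform on $\mathcal B_\sigma$ and independent of the $m$ sampled constraints. With probability at least $1-\delta$, the RLP has a unique solution $\hat r$, and for every $w$ representing $b$,*
$$e(w)-G(b)\le\|J^*-\Phi\hat r\|_{1,w}\le(1+\epsilon)e(w)-(1-\eta)G(b).$$

*Proof.* With probability at least $1-\delta/3$, the first $m_0(\delta/3)$ constraints form an adequate batch. Condition on such a batch, and put
$$\underline G=\frac{\epsilon\,e(c)}2,\qquad\Lambda=\frac{3K\ln(7/\epsilon)}{\sigma\delta},\qquad\beta=\frac\eta{3\kappa\Lambda}.$$
We disregard the null set of $b$ for which some subsystem of the ALP constraints has more than one maximizer. If $e(c)=0$, Lemma 3.2 gives $\hat r\in\mathcal P$ and $G=0$, which proves the claim. Assume that $e(c)>0$.

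We first bound the distance. For each realization of the remaining constraints, Assumption 2.1 holds with $\overline G=3e(c)$. By Theorem 2.1(a) and Markov's inequality, with probability at least $1-\delta/3$,
$$D(\hat r)\le\Lambda\,(G(b)+\underline G).\tag{10}$$

We next bound the probability of violation, for fixed $b$. If $C$ is large enough, the remaining samples can be split into $2K$ blocks, each of size at least
$$\ell=\frac{K\ln4+\ln(3/\delta)}{K\beta}.$$
For a set $I$ of $K$ blocks, let $r_I$ be the solution subject to the first batch and the blocks in $I$.

By duality and Carathéodory's theorem, $b$ is a nonnegative combination of the normals of at most $K$ sampled constraints that are tight at $\hat r$. Hence $\hat r=r_I$ for some $I$, and this $r_I$ satisfies all constraints in the other $K$ blocks. For each fixed $I$, those blocks are independent of $r_I$. Therefore
$$\Pr\{\psi(F(\hat r))>\beta\}\le\binom{2K}K(1-\beta)^{K\ell}\le\frac\delta3.\tag{11}$$

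Outside the three exceptional events, (5), (10), and (11) give
$$3\omega(\hat r)\le3\kappa\beta\Lambda\,(G(b)+\underline G)\le\eta G(b)+\epsilon e(w).$$
The theorem now follows from (4). $\square$

We note three consequences. First, on the event in the theorem, the RLP is strictly more accurate than the ALP as soon as $G(b)>\epsilon e(w)/(1-\eta)$. This threshold can be taken exponentially small in $m$.

Second, further constraints cannot help much, and they can hurt. A program that includes the sampled constraints and other ALP constraints has a gain $G'\le G$, so by (2) its error is at least $e(w)-G'$. It improves on the RLP by at most $\eta G+\epsilon e(w)$. It is strictly worse whenever $G-G'$ exceeds that amount.

Third, the conclusion needs no structural assumption. By Lemma 3.1(b), every MDP and basis admit a distribution $\psi_V$ for which, with $\eta,\sigma,\delta$ fixed,
$$m=O\big(AK^3\ln(2AK)+AK^4\ln(2/\epsilon)\big)$$
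suffices, whatever the discount factor and the number of states.

## 4. Improvement in expectation

Theorem 3.1 leaves open the possibility that losses on the exceptional weights exceed the gains elsewhere. We now exclude this, for a distribution of objectives that tapers off toward the boundary of $\mathcal B_\sigma$. We also save a factor of $K$. The idea is to apply Theorem 2.1 to two *consecutive* RLPs. This bounds the overshoot by the decrease in value caused by one more constraint, and these decreases telescope.

Take $\kappa=\bar\kappa$ in the definition of $m_0$, and let
$$n=4K+\lceil3\ln(2/\epsilon)\rceil,\qquad M=\frac{36\bar\kappa n}{\eta\sigma},\qquad\overline N=\lfloor M\ln(7/\epsilon)\rfloor.$$
Draw $b$ from the density in Theorem 2.1(b), and let $w=w(b)$ be any measurable choice of representing weights. Independently, draw $N\in\{0,\dots,\overline N\}$ with probabilities $q_j$ proportional to $\exp(j/M)$. Then sample $m=m_0(\delta)+N$ constraints. For every outcome,
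$$m=O\left(\bar\kappa\Big(K\ln(2\bar\kappa)+\ln\frac1\delta\Big)+\frac{\bar\kappa\,(K+\ln(2/\epsilon))}{\eta\sigma}\ln\frac2\epsilon\right).$$

**Theorem 4.1.** *With probability at least $1-\delta$, the first $m_0(\delta)$ constraints form an adequate batch. Conditionally on any adequate first batch,*
$$\mathbb E\,\|J^*-\Phi\hat r\|_{1,w}\le(1+\epsilon)\,\mathbb E[e(w)]-(1-\eta)\,\mathbb E[G(b)].$$

*Proof.* The first claim was shown in §3. Condition on an adequate batch. Let $\mathcal Q_j$, $\hat r_j$, and $G_j$ be the feasible set, solution, and gain after $j$ further samples. By Lemma 3.2, $0\le G_j\le\overline G=3e(c)$. Put $a_j=\mathbb E[G_j(b)/(1-R)]$.

The next sampled constraint is independent of $\hat r_j$, and its set $H_i$ contains $\mathcal Q_{j+1}$. Apply (7), and then apply Theorem 2.1(b) to the pair $\mathcal Q_{j+1}\subseteq\mathcal Q_j$:
$$\mathbb E[\omega(\hat r_j)]\le\bar\kappa\,\mathbb E[\operatorname{dist}(\hat r_j,\mathcal Q_{j+1})]\le\frac{\bar\kappa n}\sigma(a_j-a_{j+1}).\tag{12}$$

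The density of $R$ is proportional to $t^{K-1}(1-t)^n$ on $[0,1]$. Bounding its normalizing integral from below by the integral over $[0,1/4]$, we find
$$\mathbb E\left[\frac{1_{\{R>1/2\}}}{1-R}\right]\le\frac{2^{1-n}/K}{4^{-K}(3/4)^n/K}=2\cdot4^K(2/3)^n\le\epsilon.$$
Hence $a_j\le2\mathbb E[G_j]+\epsilon\overline G\le3\overline G$.

Moreover, $q_j-q_{j-1}\le q_j/M$ for $1\le j\le\overline N$, and
$$q_0=\frac{\exp(1/M)-1}{\exp((\overline N+1)/M)-1}\le\frac\epsilon{3M}.$$
Summation by parts gives
$$\sum_{j=0}^{\overline N}q_j(a_j-a_{j+1})\le q_0a_0+\frac1M\sum_{j=1}^{\overline N}q_ja_j\le\frac2M\big(\mathbb E[G_N]+\epsilon\overline G\big).$$
Together with (12) and $\overline G\le6e(w)$, this yields
$$3\,\mathbb E[\omega(\hat r_N)]\le\frac\eta6\big(\mathbb E[G_N]+\epsilon\overline G\big)\le\eta\,\mathbb E[G_N]+\epsilon\,\mathbb E[e(w)].$$
Take expectations in (4). $\square$

## 5. Example: Queueing networks

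We use the networks of de Farias and Van Roy (2004, §4) to show that $\bar\kappa$ can be moderate for a simple $V$, and that the gain can be large.

### 5.1. Formulation and sample size

There are $d$ queues with buffers of size $B\ge3$, so $\mathcal S=\{0,\dots,B\}^d$. The cost is $g(x)=d^{-1}\sum_ix_i$. At most $\lambda d$ jobs enter per period, and routing and control are otherwise arbitrary. The basis functions are $1,x_1,\dots,x_d$, and $c(x)$ is proportional to $\xi^{\sum_ix_i}$, where $\xi\in(0,1)$. We sample from $\psi_V$ with $V=1+g$. Implied constants in this section depend only on $\xi$, $\alpha$, and $\lambda$.

Under $c$, the queue lengths are independent. Their common distribution $c_1$ satisfies $c_1(y)\ge(1-\xi)\xi^y$, and its mean $\bar x$ and second moment are $O(1)$.

**Lemma 5.1.** *For these networks, $\bar\kappa=O(Ad)$.*

*Proof.* Let $\|r\|\le1$, and write $(\Phi r)(x)=r_0+\sum_ir_i(x_i-\bar x)$. Jensen's inequality gives $|r_0|\le1$ and, after conditioning on $x_i$,
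$$\mathbb E_c|r_0+r_i(x_i-\bar x)|\le1.$$
Since $\mathbb E_c|x_i-\bar x|\ge c_1(1)\ge\xi(1-\xi)$, we get $|r_i|\le2/(\xi(1-\xi))$. Hence $\|\Phi r\|_{\infty,1/V}=O(d)$.

Also $P_*V\le V+\lambda$. This gives $\beta_V\le1+\lambda$ and $\mu^TV\le1+\bar x+\lambda/(1-\alpha)$. Now apply (6). $\square$

Take $\sigma=\eta=1/2$ and $\epsilon,\delta\ge\exp(-d)$. Theorem 4.1 then uses
$$m=O\big(Ad^2\ln(2Ad/\epsilon)\big)$$
constraints. The bound of de Farias and Van Roy for these networks, which is for fixed weights, is larger by a factor $1/\epsilon$ and credits the RLP with no gain.

### 5.2. The size of the gain

Consider $d$ independent, uncontrolled queues. In each period, each queue grows by one with probability $\xi/2$ unless it is full, and shrinks by one with probability $1/2$ unless it is empty. Here $A=\lambda=1$ and $c$ is stationary.

**Theorem 5.1.** *For this network, every $w\in\mathcal W_{1/2}$ satisfies*
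$$e(w)\ge\frac{\alpha\xi^2(1-\xi)}{4(1-\alpha)}.$$
*If $d$ is large and $m=d^3$, then with probability at least $1-2/d$, every $w\in\mathcal W_{1/2}$ and every corresponding RLP solution satisfy*
$$\|J^*-\Phi\hat r\|_{1,w}=O\big(\sqrt{(\ln d)/d}\,\big).$$

*Proof.* For $r\in\mathcal P$, the slack $g-(I-\alpha P_*)\Phi r$ is nonnegative and is a sum of functions of single coordinates. Let $f(y)$ be its value at the state $(y,\dots,y)$. By stationarity and separability,
$$(1-\alpha)\,c^T(J^*-\Phi r)=\sum_yc_1(y)f(y).$$
With $s=\sum_{i=1}^dr_i$, direct calculation gives
$$f(2)-f(1)=1-(1-\alpha)s,\qquad f(0)-2f(1)+f(2)=\alpha s/2.$$
Eliminating $s$ and using $f\ge0$, we obtain $f(0)+f(2)\ge\alpha/2$. The first claim follows from $c_1(0)\ge c_1(2)\ge\xi^2(1-\xi)$ and $e(w)\ge e(c)/2$.

For the second claim, apply (8) with $\beta=d^{-3/2}$ and $\delta=1/d$. By Lemma 5.1, $\omega\le O(d^{-1/2})D$ on $\mathcal Q$ with probability at least $1-1/d$. Since $e(w)\le w^TJ^*=O(1)$, Lemma 3.2 then gives $\omega(\hat r)=O(d^{-1/2})$.

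On the set $\{g<\bar x-t\}$ we have $V\le c^TV$. The Chernoff lower-tail bound for independent nonnegative variables therefore gives
$$\psi_V(g<\bar x-t)\le c(g<\bar x-t)\le\exp\big(-dt^2/(2\,\mathbb E_cx_1^2)\big).$$
Choose $t=O(\sqrt{(\ln d)/d})$ to make this $d^{-4}$. With probability at least $1-1/d$, the constant function $(\bar x-t)/(1-\alpha)$ is then feasible for the RLP. Using stationarity again,
$$e(w)-G(b)\le\frac32\left\|J^*-\frac{\bar x-t}{1-\alpha}\right\|_{1,c}\le\frac{3(\|g-\bar x\|_{1,c}+t)}{2(1-\alpha)}=O\big(\sqrt{(\ln d)/d}\,\big).$$
The claim follows from (4). $\square$

In this example the gain, which the usual analysis discards, cancels almost the entire error of the ALP.

## 6. Lower bounds

Our examples have one action per state, and every state is absorbing. The constraint at $x$ then reads $\phi(x)^Tr\le J^*(x)$, and $V\equiv1$ gives $\psi_V=\mu=c$.

We first show that the logarithmic dependence on $\epsilon$ cannot hold for all weights.

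**Proposition 6.1.** *For $\epsilon<1/4$, there is an instance with $K=\bar\kappa=1$ and $c^TJ^*\le1/2$ such that the following holds. If $m\le1/(6\epsilon)$, then with probability at least $1/2$ the RLP with weights $c$ is unbounded or has error $e(c)+4\epsilon$.*

*Proof.* Take three states with $\Phi=(1,-1,1)^T$, $J^*=(1,0,0)^T$, and $c=(\frac12-2\epsilon,\frac12-\epsilon,3\epsilon)^T$. The objective is $2\epsilon r$. The ALP forces $r=0$, so $e(c)=\frac12-2\epsilon$. The third state is missed with probability at least $1-3\epsilon m$. In that case the RLP is unbounded or has solution $r=1$, whose error is $\frac12+2\epsilon$. $\square$

We now match (9). The construction has $k$ groups of constraints, each with $n$ nearly degenerate vertices on geometrically spaced scales. A further $k$ variables let the RLP evade about $k$ sampled constraints per group at negligible cost.

**Theorem 6.1.** *Let $K=2k+1\ge3$, $\kappa\ge15K$, $\delta\le10^{-3}$, and $\epsilon\le(\sigma\delta/K^3)^2$. Put $n=\lfloor\frac14\log_2(1/\epsilon)\rfloor$. There is an instance in which $\kappa$ is an overshoot constant for $\psi_V$, with $V\equiv1$, and the following holds. If $b$ is uniform on $\mathcal B_\sigma$ and*
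$$15kn\ln(42k)\le m\le\frac{\kappa k^2n}{1024\,\sigma\delta},\tag{13}$$
*then with probability greater than $\delta$, the RLP solution satisfies $\|J^*-\Phi\hat r\|_{1,w}>(1+\epsilon)e(w)$ for every $w$ representing $b$.*

*Proof. Construction.* We specify a state $x$ by an inequality $a_x^Tr\le\beta_x$ with $\beta_x\ge0$, a scale $\rho_x>0$, and a probability $c(x)$. We then set
$$\phi(x)=\frac{\rho_xa_x}{c(x)},\qquad J^*(x)=\frac{\rho_x\beta_x}{c(x)},\qquad g(x)=(1-\alpha)J^*(x).$$
With this convention,
$$\Phi^Tc=\sum_x\rho_xa_x,\qquad\|r\|=\sum_x\rho_x|a_x^Tr|,\qquad\omega(r)=\sum_x\rho_x(a_x^Tr-\beta_x)^+.$$

Write $r=(s,y,t)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. Let $\tau>0$ be small, and put
$$\Delta=\frac{16\sigma\delta}{kn},\qquad a=\frac{1-\sigma}2+n\Delta,\qquad\zeta_i=\frac{2^{i-n}}k\quad(1\le i\le n).$$
Note that $4\Delta<a\le1/2$. The states are as follows, where $j,l,l'\in\{1,\dots,k\}$.

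| Type | Inequality | Scale |
|---|---|---|
| box | $s_j\le1$ | $a-4\Delta$ |
| box | $-s_j\le1$ | $1-a$ |
| box | $y_l\le1$ and $-y_l\le1$ | $\tau/2$ each |
| box | $t\le0$ | $1$ |
| curve $(j,i)$ | $t+\Delta\sum_{h\le i}(s_j-\zeta_h)\le0$ | $\tau^2$ |
| arc $(j,l,l')$ | $s_j\le y_l-y_{l'}$ | $4\Delta/k$ if $l=l'$, otherwise $\tau^2$ |

Each box state has probability $1/(15k)$, and each arc state has probability $\pi=16\Delta/(\kappa k^2)$. Each of these two families has total probability at most $1/3$. The curve states share the remainder equally, so each has probability at least $1/(3kn)$. We regard $t\le0$ as curve $(j,0)$, and we call an arc with $l=l'$ a loop. Neither $\mathcal P$ nor the distribution of $\mathcal Q$ depends on $\tau$.

The norm $\|r\|$ is at least $\|s\|_1+\tau\|y\|_1+|t|$ and exceeds this by a factor of at most $1+O(\tau)$. Write $b=(p,\tau v,q)$. As $\tau\downarrow0$, the law of $(p,v,q)$ converges in total variation to the uniform law on
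$$[2n\Delta-2\sigma,\,2n\Delta]^k\times[-\sigma,\sigma]^k\times[1-\sigma,1+\sigma].\tag{14}$$

*The overshoot constant.* A violated state $x$ contributes at most $\|\rho_xa_x\|_*D(r)$ to $\omega(r)$. For box states, $\|\rho_xa_x\|_*\le1\le\kappa c(x)/2$. For states of scale $\tau^2$, this dual norm is $O(\tau)$, so it is also at most $\kappa c(x)/2$ when $\tau$ is small. The states other than loops thus contribute at most $\frac\kappa2\psi_V(F(r))D(r)$.

The loops of group $j$ contribute $4\Delta s_j^+\le4\Delta D(r)$. If $s_j>0$, at least half the arcs of that group are violated, and these have total probability at least $k^2\pi/2=8\Delta/\kappa$. So the loops also contribute at most $\frac\kappa2\psi_V(F(r))D(r)$. This proves (5).

*The bad event.* Let $E_{j,i}$ be the event that the sample contains all box states and the curves $(j,i-1)$ and $(j,i)$, and that the sampled arcs of group $j$ form a directed graph on $\{1,\dots,k\}$ with no cycle or loop.

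By (13), some required state is missed with probability at most $7k\exp(-m/(15kn))\le1/6$. Also $km\pi\le1/4$, so a cycle or loop occurs with probability at most $\sum_{\ell\ge1}(km\pi)^\ell\le1/3$. Hence $\Pr(E_{j,i})\ge1/2$.

Let $U_{j,i}$ be the event that $(i-1)\Delta<p_j/q<i\Delta$ and $p_{j'}<0$ for all $j'\ne j$. These events are disjoint and independent of the sample. Under the uniform law on (14), each has probability
$$\frac\Delta{2\sigma}\left(1-\frac{n\Delta}\sigma\right)^{k-1}\ge\frac\Delta{4\sigma}.$$
The union of the events $E_{j,i}\cap U_{j,i}$ therefore has limiting probability at least $kn\Delta/(8\sigma)=2\delta$.

*The error on the bad event.* Fix a sample in $E_{j,i}$ and a point $(p,v,q)$ in $U_{j,i}$. Consider
$$s_j=\zeta_i,\qquad s_{j'}=-1\ \ (j'\ne j),\qquad t=-\Delta\sum_{h\le i}(\zeta_i-\zeta_h).\tag{15}$$
Number the vertices of the acyclic graph from $0$ to $k-1$ so that the numbers decrease along each sampled arc $l\to l'$. Let $y_l$ be $\zeta_i$ times the number of $l$. The sampled arcs of group $j$ then hold. The arcs of the other groups hold because $y\in[0,1]^k$. All box and curve inequalities hold as well, so this point lies in $\mathcal Q$.

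The vector $(p,q)$ is a strictly positive combination of the normals of the curves $(j,i-1)$ and $(j,i)$ and of the inequalities $-s_{j'}\le1$ for $j'\ne j$. These $k+1$ normals are linearly independent, and their inequalities are sampled and tight at (15). The remaining term $\tau v^Ty$ of the objective is $O(\tau)$ on $\mathcal Q$. Hence, as $\tau\downarrow0$, the $(s,t)$ part of the RLP solution tends to (15).

The point with $s_j=0$, $s_{j'}=-1$, $y=0$, and $t=0$ lies in $\mathcal P$. Consequently
$$\limsup_{\tau\downarrow0}G(b)\le p_j\zeta_i-q\Delta\sum_{h\le i}(\zeta_i-\zeta_h)\le q\Delta\sum_{h\le i}\zeta_h\le3\Delta\zeta_i.$$
The loops give $\liminf\omega(\hat r)\ge4\Delta\zeta_i$. Since $2^{-n}/n\ge4^{-n}\ge\sqrt\epsilon$ and $\sigma\delta\ge k^3\sqrt\epsilon$, we obtain
$$\liminf_{\tau\downarrow0}\big(\omega(\hat r)-G(b)\big)\ge\Delta\zeta_1=\frac{32\sigma\delta\,2^{-n}}{k^2n}\ge32k\epsilon.$$

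For small $\tau$, every $w\in\mathcal W_\sigma$ has $e(w)\le\frac32c^TJ^*\le2k$. By (4), the error of the RLP thus exceeds $(1+\epsilon)e(w)$ for all sufficiently small $\tau$. Fatou's lemma shows that the failure probability exceeds $\delta$ once $\tau$ is small. One value of $\tau$ serves all of the finitely many $m$ in (13). $\square$

Under the hypotheses of the theorem, the right side of (13) exceeds the left by more than one. Any valid threshold in Theorem 3.1 must therefore be
$$\Omega\left(\frac{\kappa K^2}{\sigma\delta}\ln\frac1\epsilon\right).$$
For fixed $\eta$, this matches (9) up to a constant factor when $\ln\kappa$ and $\ln(1/\delta)$ are $O(K)$.

## 7. Closing remarks

For typical state-relevance weights and a moderate sample, the harm done by dropping constraints is a small fraction of the benefit, up to an exponentially small remainder. In this sense the ALP is the least accurate of all the programs that contain the sampled constraints. Three limitations suggest further work.

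(i) Our theorems apply to any sampling distribution with full support, but our bounds on $\kappa$ use idealized distributions that depend on an optimal policy. We have not removed this weakness of the original analysis. Likewise, Theorem 6.1 concerns guarantees stated in terms of $\kappa$, and does not exclude better distributions for particular problems.

(ii) We have not addressed the cost of drawing $b$ from $\mathcal B_\sigma$. The proofs of Theorems 3.1 and 4.1 are unchanged if $\mathcal Z$ is replaced by a smaller symmetric convex body, such as an explicit parallelepiped, provided $D$, $\kappa$, and $\bar\kappa$ are defined by the corresponding norm. It would be useful to know which convenient bodies keep these constants small.

(iii) The comparison concerns the error in the cost-to-go function. Whether the greedy policy of the RLP typically outperforms that of the ALP remains open.
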